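# Optimal Uniform Convergence Radius and Exact Order for a One-Parameter Family of Methods in a Banach Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the family of Xiao and Yin, with parameter $\alpha\ne0$ and $k\ge1$ corrector steps, for equations in a Banach space. Behl, Argyros and Alharbi found a radius of convergence that is available only for $0<\alpha<2$ and, under Lipschitz conditions, tends to zero with $\alpha$. We prove a local theorem for all $\alpha\neq0$. It contains theirs, once a misprinted factor there is corrected, and makes one of their two continuity conditions optional. For a Lipschitz derivative we find, uniformly over $\alpha\in(0,1]$, the exact worst-case error of one step and the largest ball on which the hypotheses guarantee convergence. Uniformly over $k$ as well, the optimal radius is $0.240\ldots/L$, where $L$ is the affine invariant Lipschitz constant. We also find the worst-case order of each member in every Hölder class between $C^1$ and $C^{2,1}$. For a Lipschitz derivative it is $k+2$ if $\alpha\ne1$ and $2k+2$ if $\alpha=1$. Finally, under a Lipschitz condition on an explicit ball, every member converges when the Kantorovich quantity is at most $5/16$. This constant cannot be raised to $1/3$.

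**Keywords:** multistep method; Banach space; optimal radius; order of convergence; generalized continuity

**MSC:** 65J15; 47J25; 65H10

## 1. Introduction

Many integral and differential equations take the form
$$\Delta(x)=0,\tag{1}$$
where $\Delta:\Phi\subseteq\mathbb M_1\to\mathbb M_2$ is a continuously Fréchet differentiable operator between real Banach spaces. A solution $\xi^*$ usually has to be approximated by Newton's method or one of its accelerations. We consider the family
$$\begin{aligned}
y_\sigma&=x_\sigma-\alpha\Delta'(x_\sigma)^{-1}\Delta(x_\sigma),\\
z^{(1)}_\sigma&=x_\sigma-A_\sigma^{-1}\Delta(x_\sigma),\\
z_\sigma^{(j+1)}&=z_\sigma^{(j)}-B_\sigma\Delta(z_\sigma^{(j)}),\quad j=1,\dots,k,\\
x_{\sigma+1}&=z_\sigma^{(k+1)},
\end{aligned}\tag{2}$$
where $\alpha\ne0$, $k\ge1$, and
$$A_\sigma=\Delta'(x_\sigma)+\frac{\Delta'(y_\sigma)-\Delta'(x_\sigma)}{2\alpha},\qquad B_\sigma=2A_\sigma^{-1}-\Delta'(x_\sigma)^{-1}.$$

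Xiao and Yin [2] introduced (2) and proved order $2k+3$ for smooth maps on $\mathbb R^m$. For $\alpha=1$ the first two substeps form the method of Weerakoon and Fernando [3].

The closest work is that of Behl, Argyros and Alharbi [1], who analyzed (2) under generalized continuity conditions on $\Delta'$. Later, Sadananda et al. [4] obtained order five for the three-step class, and a semilocal theorem, under conditions on the first two derivatives. Radii for related schemes appear in [5,6]. For Newton's method the optimal radius $2/(3L)$ is classical [7,8], and it has been extended to majorant conditions [9]. We know of no such optimality result for (2).

### 1.1. Motivation

- $(L_1)$ The radius in [1, Theorem 1] exists only for $0<\alpha<2$. With center Lipschitz constant $L_0$, it is at most $\min\{\alpha,2-\alpha\}/L_0$.
- $(L_2)$ It is not known how large a radius the hypotheses allow.
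- $(L_3)$ The order results in [2,4] require at least a second derivative.
- $(L_4)$ The semilocal condition of [1] holds only if $x_0$ already solves (1), as we explain in Section 3.

### 1.2. Novelty

- $(L_1)'$ Theorem 1 covers every $\alpha\ne0$. Proposition 1 compares its radius with that of [1].
- $(L_2)'$ Theorem 2 gives, under Lipschitz conditions, the optimal radius common to all $\alpha\in(0,1]$. Proposition 2 gives optimality for each fixed $\alpha<0$ under the center condition alone. Theorem 3 gives the radius $0.49/L$ for $\alpha=1$.
- $(L_3)'$ Theorem 4 gives the exact worst-case order under Hölder conditions, for every $\alpha$ and $k$.
- $(L_4)'$ Theorem 5 gives an explicit semilocal criterion for a Lipschitz derivative. Its constant is within 7% of the best one valid for the whole family.

Sections 2 and 3 contain the local and semilocal results. Section 4 compares radii numerically, and Section 5 concludes.

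## 2. Local Analysis

Open and closed balls are written $S(x,r)$ and $S[x,r]$. Let $\Delta(\xi^*)=0$ and $S(\xi^*,\rho)\subseteq\Phi$, where $0<\rho\le\infty$. Suppose that, for an invertible linear operator $\gamma$ and all $x,y\in S(\xi^*,\rho)$:

- $(C_1)$ $\|\gamma^{-1}(\Delta'(x)-\gamma)\|\le w_0(\|x-\xi^*\|)$;
- $(C_2)$ $\|\gamma^{-1}(\Delta'(x)-\Delta'(y))\|\le w(\|x-y\|)$.

Here $w_0,w:[0,\infty)\to[0,\infty)$ are continuous and nondecreasing. We also allow $w\equiv+\infty$, which removes $(C_2)$.

### 2.1. A Radius for Every Parameter

For $t,s\ge0$ with $u=w_0(t)<1$, define
$$n=\frac1{1-u}\int_0^1\min\{w((1-\theta)t),\,u+w_0(\theta t)\}\,d\theta,$$
$$N(t,s)=\frac1{1-u}\int_0^1\min\{w(t+\theta s),\,u+w_0(\theta s)\}\,d\theta,$$
$$\tau=(|1-\alpha|+|\alpha|n)t,\qquad 
\varepsilon=\frac{\min\{w(|\alpha|(1+n)t),\,u+w_0(\tau)\}}{2|\alpha|(1-u)}.$$
Call $t$ *admissible* if $u<1$ and $\varepsilon<1$. For such $t$, put
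$$G(t,s)=\frac{1+\varepsilon}{1-\varepsilon}\bigl(1+N(t,s)\bigr)-1,\qquad t_1=\frac{n+\varepsilon}{1-\varepsilon}\,t,\qquad t_{j+1}=G(t,t_j)\,t_j .\tag{3}$$
These functions and the ratios $t_j(t)/t$ are continuous and nondecreasing. With $\sup\emptyset=0$, set
$$R=\sup\{t\in(0,\rho):\ t\text{ is admissible},\ \tau<\rho,\ t_{k+1}<t\}.\tag{4}$$
If $w_0(0)=0$, then $R>0$ for all $\alpha$ and $k$.

**Theorem 1.** *Suppose that $(C_1)$ and $(C_2)$ hold and $0<t=\|x_0-\xi^*\|<R$. Then method (2) is well defined, and*
$$\|x_{\sigma+1}-\xi^*\|\le t_{k+1}(\|x_\sigma-\xi^*\|)\le c\,\|x_\sigma-\xi^*\|,\qquad c=t_{k+1}(t)/t<1 .$$
*In particular, $x_\sigma\to\xi^*$.*

**Proof.** The method is affine invariant, so we work with $F(x)=\gamma^{-1}\Delta(\xi^*+x)$. Here and below we drop the index $\sigma$ and write
$$J=F'(x),\qquad K=F'(y),\qquad M(z)=\int_0^1F'(\theta z)\,d\theta .$$
Thus $F(z)=M(z)z$, and
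$$z^{(1)}=(I-A^{-1}M(x))x,\qquad z^{(j+1)}=(I-BM(z^{(j)}))z^{(j)}.\tag{5}$$
We use the elementary inequality
$$\|I-XY\|\le(1+\|I-X\|)(1+\|I-Y\|)-1.\tag{6}$$

First let $t=\|x\|$ be any admissible number with $t,\tau,t_1,\dots,t_k<\rho$. The Banach lemma gives $\|J^{-1}\|\le1/(1-u)$. By $(C_1)$ and $(C_2)$,
$$\|I-J^{-1}M(x)\|\le n,\qquad\|I-J^{-1}M(z)\|\le N(t,\|z\|)\quad(\|z\|<\rho).$$
Since $y=(1-\alpha)x+\alpha(I-J^{-1}M(x))x$, we have $\|y\|\le\tau$ and $\|y-x\|\le|\alpha|(1+n)t$. Hence $E=J^{-1}(J-K)/(2\alpha)$ has norm at most $\varepsilon$. As $A=J(I-E)$,
$$A^{-1}=(I-E)^{-1}J^{-1},\qquad B=\bigl(2(I-E)^{-1}-I\bigr)J^{-1},\qquad\|(I-E)^{-1}-I\|\le\frac{\varepsilon}{1-\varepsilon}.$$
Now (5) and (6) give
$$\|z^{(j)}\|\le t_j,\qquad j=1,\dots,k+1.\tag{7}$$

Next let $0<t<R$. For $s\ge t$ we have $N(t,s)\ge n$, and so $G(t,s)\ge t_1/t$. Thus $t_1\ge t$ would force $t_{k+1}\ge t$, and therefore $t_1<t$. The sequence $(t_j)$ is monotone because $s\mapsto G(t,s)s$ is nondecreasing. Hence $t_j<t$ for all $j\le k+1$, and (7) applies. Induction on $\sigma$ finishes the proof. $\square$

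We recall the radius $r$ of [1], where $w_0,w$ are called $\aleph_0,\aleph$. Write $\bar f(t)=\int_0^1f(\theta t)\,d\theta$ and
$$h_0=\frac{\bar w(t)+|1-\alpha|(1+\bar w_0(t))}{1-u},\qquad \tilde e=\frac{\min\{w((1+h_0)t),\,u+w_0(h_0t)\}}{2|\alpha|},\qquad P=u+\tilde e,$$
$$h_1=\frac{\bar w(t)}{1-u}+\frac{\tilde e\,(1+\bar w_0(t))}{(1-u)(1-P)},\qquad h_{j+1}=H(t,h_jt)\,h_j.$$
Here, with $\tilde w=\min\{w(t+s),u+w_0(s)\}$,
$$H(t,s)=\frac{\bar w(s)}{1-w_0(s)}+\Bigl(\frac{\tilde e+\tilde w}{1-w_0(s)}+\frac{\tilde e}{1-u}\Bigr)\frac{1+\bar w_0(s)}{1-P}.$$
The hypotheses of [1] require that $h_0,\dots,h_{k+1}<1$ on $[0,r)$, that one of them equals $1$ at $r$, and that $P(r)<1$. They give $(C_1)$ and $(C_2)$ with $\rho\ge r$. The inequality $h_0<1$ implies $|1-\alpha|<1-u$, which proves $(L_1)$.

**Remark 1.** The second $\tilde e$ in $H$ is printed as $2|\alpha|\tilde e$ in [1]. It stands for $\|\gamma^{-1}(A_0-\Delta'(x_0))\|$, for which the argument there gives the bound $\tilde e$. We use the corrected formula. For $|\alpha|\ge1/2$ the correction cannot decrease $r$.

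**Proposition 1.** *Under these hypotheses, $t_j\le h_j(t)\,t$ for $0<t\le r$ and $j\le k+1$. Hence $R\ge r$. If $\rho>r$ and $w>0$ on $(0,\infty)$, then $R>r$.*

**Proof.** The definitions give
$$n\le\frac{\bar w(t)}{1-u},\qquad1+n\le\frac{1+\bar w_0(t)}{1-u},\qquad N\le\frac{\tilde w}{1-u},\qquad1+N\le\frac{1+\bar w_0(s)}{1-u}.$$
So $h_0\ge n+|1-\alpha|(1+n)$. Since $|\alpha|\le1+|1-\alpha|$, we get $\tau\le h_0t$ and $|\alpha|(1+n)\le1+h_0$. Therefore $\varepsilon\le\tilde e/(1-u)<1$, and
$$\frac{t_1}t=n+\frac{\varepsilon(1+n)}{1-\varepsilon}\le h_1,\qquad G(t,s)=\frac{N+\varepsilon}{1-\varepsilon}+\frac{\varepsilon(1+N)}{1-\varepsilon}\le H(t,s)-\bar w(s)\quad(s\le t).$$
Induction gives $t_j\le h_jt$. Under the additional assumptions, $t_{k+1}(r)<r$ and $\tau(r)\le r<\rho$. Continuity then gives $R>r$. $\square$

### 2.2. Optimality

Consider the Lipschitz case

- $(C_L)$ $(C_1)$ and $(C_2)$ hold with $w_0(t)=L_0t$ and $w(t)=Lt$, where $0<L_0\le L$.

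Integration gives
$$n=\frac{\mu t}{1-L_0t},\qquad\mu=\frac{L_0(3L-L_0)}{2(L+L_0)},\qquad1+N(t,s)=\frac{1+L_0s/2}{1-L_0t}.$$
Moreover, $\varepsilon$ is at most
$$\varepsilon_*=\frac{L(1+n)t}{2(1-L_0t)},$$
which does not depend on $\alpha$. Let $\bar t\in(0,1/L_0)$ solve $\varepsilon_*=1$. On $(0,\bar t)$ define
$$b=\frac{1+\varepsilon_*}{(1-\varepsilon_*)(1-L_0t)},\qquad s_1=\frac{n+\varepsilon_*}{1-\varepsilon_*}\,t,\qquad s_{j+1}=\Bigl(b\bigl(1+\tfrac12L_0s_j\bigr)-1\Bigr)s_j.\tag{8}$$
Then $t_j\le s_j$. The functions $n/t$, $\varepsilon_*/t$ and $(b-1)/t$ are increasing, and hence so is $s_j/t^{j+1}$. Also $s_j\to\infty$ as $t\uparrow\bar t$. Consequently, the equations
$$s_{k+1}(t)=t\qquad\text{and}\qquad b\bigl(1+\tfrac12L_0s_1\bigr)=2\tag{9}$$
have unique roots in $(0,\bar t)$, denoted by $R_k$ and $R_\infty$ respectively.

If $s_1\ge t$, then $b(1+L_0s_1/2)>(1+n)/(1-\varepsilon_*)\ge2$. So $t\le R_\infty$ implies $t>s_1\ge s_2\ge\cdots$. For $t>R_\infty$, both $s_j$ and $s_{j+1}/s_j$ increase to infinity with $j$. It follows that $R_k$ decreases to $R_\infty$.

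Put $\kappa=|\alpha|+|1-\alpha|$, so that $\kappa=1$ for $0<\alpha\le1$.

**Theorem 2.** *Let $0<L_0\le L$ and $k\ge1$.*

*(i) If $(C_L)$ holds, $\alpha\ne0$, $t=\|x_0-\xi^*\|<R_k$ and $\kappa t<\rho$, then (2) is well defined and*
$$\|x_\sigma-\xi^*\|\le R_k\,(t/R_k)^{(k+2)^\sigma}.$$

*(ii) Let $0<t<\bar t$. The supremum of $\|x_1-\xi^*\|$ over all $\alpha\in(0,1]$, all operators satisfying $(C_L)$ with $\rho=\infty$, and all $x_0$ with $\|x_0-\xi^*\|=t$ equals $s_{k+1}(t)$.*

*(iii) For every finite $\rho>R_k$ there are $\alpha\in(0,1]$, an operator on $\Phi=S[\xi^*,\rho]$ satisfying $(C_L)$, and $x_0\in S(\xi^*,\rho)$ for which the first step leaves $\Phi$. Thus $R_k$ cannot be enlarged in (i).*

*(iv) For every $r'>R_\infty$ and all sufficiently large $k$ there are $\alpha\in(0,1]$, an operator satisfying $(C_L)$ with $\rho=\infty$, and $x_0\in S(\xi^*,r')$ such that $\Delta(x_1)\ne0$ and $\Delta'(x_1)$ is singular.*

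For small $\alpha$, the operator $A_0$ depends on the second derivative only very near $x_0$. The next lemma lets us prescribe it there at almost no cost. Its proof uses the standard logarithmic cutoff.

**Lemma 1.** *Give $\mathbb R^m$ any norm. Let $F:\mathbb R^m\to\mathbb R^m$ have an $L$-Lipschitz derivative, and let $Q$ be a symmetric bilinear map of norm at most $L$. For every $x_0$ and $\delta>0$ there is a map $\tilde F$ with $(L+\delta)$-Lipschitz derivative that equals $F$ outside $S(x_0,\delta)$ and, near $x_0$, equals*
$$\Pi(x)=F(x_0)+F'(x_0)(x-x_0)+\tfrac12Q(x-x_0,x-x_0).$$

**Proof.** Take $x_0=0$ and $D=\Pi-F$. Then $\|D'(x)\|\le2L\|x\|$ and $\|D(x)\|\le L\|x\|^2$. Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. For $\nu\ge1$ put $\chi(x)=\psi(\nu^{-1}\log|x|)$ and $\chi(0)=1$, where $|\cdot|$ is the Euclidean norm. With $C$ independent of $\nu$,
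$$\|\chi'(x)\|\le\frac C{\nu\|x\|},\qquad\|\chi''(x)\|\le\frac C{\nu\|x\|^2}.$$
The map $\tilde F=F+\chi D$ has a locally Lipschitz derivative. Almost everywhere,
$$\|\tilde F''\|\le\|(1-\chi)F''+\chi Q\|+2\|\chi'\|\|D'\|+\|\chi''\|\|D\|\le L+5CL/\nu .$$
By mollification, this number is a Lipschitz constant for $\tilde F'$. Take $\nu$ large. $\square$

**Proof of Theorem 2.** (i) We may assume $t>0$. Then $t_{k+1}\le s_{k+1}<t$. As in the proof of Theorem 1, $t_1<t$, so $n<1$ and $\tau\le\kappa t<\rho$. Thus Theorem 1 applies. Since $s_{k+1}/t^{k+2}$ is increasing, $s_{k+1}(t)\le R_k(t/R_k)^{k+2}$, and the bound follows by induction.

(ii) The upper bound follows from (7). For the lower bound, fix $\lambda>1$. We construct an operator with constants $(\lambda L_0,\lambda L)$ for which $\|x_1-\xi^*\|=s_{k+1}(t)$ for all small $\alpha>0$. This suffices: apply the construction to $(L_0/\lambda,L/\lambda)$, let $\lambda\downarrow1$, and use the continuity of $s_{k+1}$ in the constants.

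Give $\mathbb R^2$ the norm $|\zeta_1|+|\zeta_2|$, and let $\xi^*=0$, $x_0=(t,0)$ and $u=L_0t$. Put $\vartheta(s)=L_0|s|$ and
$$\varphi(s)=\begin{cases}0,&s\le0,\\ \min\{L_0s,\ L(t-s)-u\},&0\le s\le t,\\-u,&s\ge t.\end{cases}$$
Both functions are $L$-Lipschitz and are bounded in absolute value by $L_0|s|$. Define
$$F(\zeta)=\Bigl(\zeta_1,\ \ \zeta_2+\int_0^{\zeta_1}\varphi(s)\,ds-L_0\zeta_1\zeta_2+\int_0^{\zeta_2}\vartheta(s)\,ds\Bigr).$$
The first row of $F'(\zeta)-I$ vanishes, and the second is
$$\bigl(\varphi(\zeta_1)-L_0\zeta_2,\ \ \vartheta(\zeta_2)-L_0\zeta_1\bigr).$$
The operator norm of such a matrix is the larger absolute value of these two entries. Hence $F$ satisfies $(C_L)$ on $\mathbb R^2$.

On $[0,t]$ we have $\varphi(s)+u=\min\{L_0(t+s),L(t-s)\}$, whose integral is $\mu t^2$. With $T\zeta=(0,\zeta_1+\zeta_2)$, this gives
$$F(x_0)=(t,\ \mu t^2-ut),\qquad J=I-uT,\qquad J^{-1}F(x_0)=(t,\ nt).$$

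Apply Lemma 1 with $Q(\zeta,\zeta')=\bigl(0,\ L(\zeta_1+\zeta_2)(\zeta_1'+\zeta_2')\bigr)$ and $\delta<t/2$. In $S(x_0,\delta)$ we have $\|\tilde F'-F'\|\le(2L+\delta)\delta$ and $\|\zeta\|\ge t/2$. So for small $\delta$ the operator $\Delta=\tilde F$ has constants $(\lambda L_0,\lambda L)$. It equals $F$ on the axis $\zeta_1=0$.

For small $\alpha$, the point $y_0=x_0-\alpha(t,nt)$ lies in the neighborhood where $\Delta=\Pi$. Therefore
$$A_0=J-\tfrac12L(1+n)t\,T=I-\bigl(u+(1-u)\varepsilon_*\bigr)T.$$
Solving this triangular system gives $A_0^{-1}\Delta(x_0)=(t,s_1)$, so $z_0^{(1)}=(0,-s_1)$. On the axis $\zeta_1=0$, the operator $B_0$ is multiplication by $b$, and $\Delta(0,s)=(0,s+L_0s|s|/2)$. By (8),
$$z_0^{(j)}=\bigl(0,(-1)^js_j\bigr),\qquad j=1,\dots,k+1.\tag{10}$$

(iii) For $t$ just below $\min\{\rho,\bar t\}$ we have $s_{k+1}(t)>\rho$. Restrict an operator from (ii) to $\Phi$.

(iv) Choose $t\in(R_\infty,\min\{r',\bar t\})$. The inequalities $R_\infty<t<\bar t$ persist when the constants are divided by a number $\lambda>1$ close to $1$. We run the construction above with these smaller constants. For large $k$ we have $s_1<\dots<s_k$ and $s_{k+1}\ge2s_k+1/L_0$. Replace $\vartheta$ by
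$$\vartheta(s)=\min\bigl\{L_0|s|,\ \max\{L_0(2s_k-|s|),-1\}\bigr\}.$$
This function obeys the same two bounds and is unchanged for $|s|\le s_k$. So (10) still holds. Since $\vartheta(\pm s_{k+1})=-1$, the second column of $\Delta'(x_1)$ vanishes. Finally, $\Delta(x_1)\ne0$ because $1+\vartheta\ge0$ and $1+\vartheta(0)=1$. $\square$

Without $(C_2)$, Theorem 1 is sharp for each fixed negative parameter.

**Proposition 2.** *Let $\alpha<0$, $w\equiv+\infty$ and $\rho=\infty$. If $t$ is admissible and $t_{k+1}>t$, then some real function satisfying $(C_1)$ has iterates with $|x_\sigma-\xi^*|=t$ for all $\sigma$. If $w_0$ is strictly increasing and $0<R<\infty$, this applies to all $t$ slightly larger than $R$.*

**Proof.** Take $\gamma=1$, $\xi^*=0$ and $x_0=t$. Let $F$ be odd, with $F'(s)=1+\chi(|s|)w_0(|s|)$. Here $\chi$ is continuous, $|\chi|\le1$, $\chi(t)=-1$, and $\chi=1$ outside $(t-\delta,t+\delta)$. Then $J=1-u$, and $F(s)\to s(1+\bar w_0(|s|))$ uniformly as $\delta\to0$. Hence $y_0\to\tau>t$, $A_0\to(1-u)(1-\varepsilon)$ and $z_0^{(j)}\to(-1)^jt_j$. Fix $\delta$ such that $|x_1|>t$.

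For $0\le\lambda\le1$, the odd function $s+\lambda(F(s)-s)$ satisfies $(C_1)$. Its iterate $x_1$ exists, is continuous in $\lambda$, and vanishes at $\lambda=0$. So $x_1=\pm t$ for some $\lambda$, and oddness gives $|x_\sigma|=t$ for all $\sigma$.

For the last assertion, $t_1<t$ on $(0,R)$ implies $u\le1/2$ and $\varepsilon\le1/2$ at $R$. Thus $R$ is admissible and $t_{k+1}(R)=R$, while $t_{k+1}/t$ is strictly increasing. $\square$

### 2.3. The Member $\alpha=1$

**Theorem 3.** *Let $\alpha=1$, suppose that $(C_L)$ holds, and put $r_*=0.49/L$. If $\|x_0-\xi^*\|<\min\{\rho,r_*\}$, then for every $k$ the method is well defined and*
$$\|x_{\sigma+1}-\xi^*\|\le0.38\,\bigl(\|x_\sigma-\xi^*\|/r_*\bigr)^{2k+1}\|x_\sigma-\xi^*\| .$$
*When $L_0=L$, convergence can fail at distance $2/(3L)$.*

**Proof.** Scale so that $L=1$, and let $t=\|x\|$. Then $\|y\|\le v=t^2/(2(1-t))\le t$. Write $J=I-U$ and $K=I-V$, so that $\|U\|\le t$, $\|V\|\le v$ and $A=I-(U+V)/2$. Thus $\|A^{-1}\|\le a=(1-(t+v)/2)^{-1}$. The identity
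$$A-M(x)=-\tfrac12V+\int_0^{1/2}(I-F'(\theta x))\,d\theta+\int_{1/2}^1(J-F'(\theta x))\,d\theta$$
gives $\|z^{(1)}\|\le d=a(v/2+t/4)t$. Adding and subtracting $2(I-U/2)^{-1}$ in the definition of $B$ gives
$$B-I=\Bigl(A^{-1}V-\tfrac12U^2(I-U)^{-1}\Bigr)(I-U/2)^{-1}.\tag{11}$$
Hence $\|B-I\|\le c=(a+1)v/(1-t/2)$. For $\|z\|\le d$, inequality (6) yields $\|I-BM(z)\|\le c+(1+c)d/2$.

At $t=0.49$ we have $v<0.2354$, $d<0.377t<0.185$ and $c<0.802$, so $c+(1+c)d/2<0.97$. Both $d/t^2$ and $c/t^2$ are increasing. For $t\le0.49$ it follows that
$$d\le0.38\,(t/0.49)\,t,\qquad c+(1+c)d/2\le(t/0.49)^2.$$
The estimate now follows from (5).

For the last assertion we use the classical extremal function for Newton's method, $F(x)=x-x|x|/2$. At $x=\pm2/3$ we get $y=-x$, $A=J=1/3$ and $B=3$. Hence $z^{(j)}=(-1)^jx$. $\square$

### 2.4. The Exact Order

For $0<p\le2$, consider the condition

- $(D_p)$ $\Delta'(\xi^*)$ is invertible, and $\Delta'(\xi^*)^{-1}\Delta'(\xi^*+x)=I+\Lambda x+O(\|x\|^p)$ as $x\to0$, where $\Lambda$ is a bounded linear map from $\mathbb M_1$ to its bounded operators.

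Write $\mathcal C_p=C^{1,p}$ for $p\le1$ and $\mathcal C_p=C^{2,p-1}$ for $p>1$. An operator of class $\mathcal C_p$ with $\Delta'(\xi^*)$ invertible satisfies $(D_p)$.

**Theorem 4.** *Under $(D_p)$, method (2) converges for $x_0$ near $\xi^*$, and $\|x_{\sigma+1}-\xi^*\|=O(\|x_\sigma-\xi^*\|^q)$, where*
$$q=\begin{cases}1+(k+1)p,&\alpha\ne1,\\ 1+p+k\min\{p+p^2,\,2\},&\alpha=1.\end{cases}$$
*For all $\alpha$, $k$ and $p$ there is a real function $F$ of class $\mathcal C_p$ near $0$, with $F(0)=0$ and $F'(0)=1$, that has nonzero iterates $x_\sigma\to0$ with $|x_{\sigma+1}|\asymp|x_\sigma|^q$.*

For $p=2$ this is the known order $2k+3$; see [2,4].

**Proof.** Take $\gamma=\Delta'(\xi^*)$ and $t=\|x\|$. Put $\bar p=\min\{p,1\}$ and $m=\bar p(1+\bar p)=\min\{p+p^2,2\}$, so that $p\le m\le2\bar p\le1+\bar p$. We have $y=(1-\alpha)x+O(t^{1+\bar p})$. Up to errors $O(t^p)$,
$$J=I+\Lambda x,\qquad K=I+(1-\alpha)\Lambda x,\qquad A=M(x)=I+\tfrac12\Lambda x,\qquad B=I.$$
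Thus $z^{(1)}=O(t^{1+p})$. If $\alpha=1$, then $U=O(t^{\bar p})$ and $V=O(t^m)$, so (11) gives $B=I+O(t^m)$. For $z=O(t^{1+p})$ we have $M(z)=I+O(t^m)$. The upper bound, and with it local convergence, follows from (5).

*Sharpness when $\alpha\ne1$ or $p=1$.* Put $\beta=1/(2\alpha)$ and
$$a(\lambda)=1+(1-\beta)\lambda,\qquad c(\lambda)=1-\frac2{a(\lambda)}+\frac1{1+\lambda}.$$
As $\lambda\to0$, we have $c\sim(1-1/\alpha)\lambda$ if $\alpha\ne1$, and $c\sim\lambda^2/2$ if $\alpha=1$. For small $x_0>0$, define
$$x_{\sigma+1}=x_\sigma\,\lambda\,c(\lambda)^k/a(\lambda),\qquad\lambda=|x_\sigma|^p.$$
Then $|x_{\sigma+1}|\asymp|x_\sigma|^q$.

Let $d=\min\{|\alpha|,1\}/2$. Choose a smooth $\psi$ supported in $[1-d,1+d]$ with $\psi(1)=-\beta$ and $\psi'(1)=1$. Set
$$F(x)=x+\sum_{\sigma\ge0}x_\sigma|x_\sigma|^p\,\psi(x/x_\sigma).$$
For small $x_0$ the summands have disjoint supports. By scaling, their derivatives of order $\lceil p\rceil$ have the same Hölder constant for the exponent $p+1-\lceil p\rceil$. Hence $F\in\mathcal C_p$, with $F(0)=0$ and $F'(0)=1$.

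We have $F(x_\sigma)=(1-\beta\lambda)x_\sigma$ and $F'(x_\sigma)=1+\lambda$. Consider the points
$$y=x_\sigma\Bigl(1-\alpha\frac{1-\beta\lambda}{1+\lambda}\Bigr),\qquad z^{(j)}=x_\sigma\,\lambda\,c^{j-1}/a\quad(1\le j\le k).$$
Their ratios to $x_\sigma$ are close to $1-\alpha$ or $0$, and so lie outside $[1-d,1+d]$. The ratio of $x_{\sigma+1}$ to each of them tends to zero with $\lambda$; for $\alpha=1$, note that $y\sim3\lambda x_\sigma/2$. So, if $x_0$ is small, these points avoid all the supports and $F$ is the identity near them. It follows that $A=a$ and $1-B=c$. These points are therefore the substeps of (2), and the next iterate is $x_{\sigma+1}$.

*Sharpness when $\alpha=1$ and $p\ne1$.* Take $F(x)=x+x^2/2+|x|^{1+p}/(1+p)$. For small $t=|x|>0$,
$$Jy=\frac{t^2}2+\frac{p\,t^{1+p}}{1+p},\qquad Az^{(1)}=\frac{p-1}{2(1+p)}\,t^{1+p}+\frac{(K-1)x}2,\qquad 1-B=\frac{K-1}K+\frac{(J-K)^2}{JK(J+K)}.$$
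Thus $y>0$, and both $K-1$ and $1-B$ are positive and comparable to $t^m$. Also $|z^{(1)}|\asymp t^{1+p}$. Indeed, the first term of $Az^{(1)}$ dominates for $p<2$, and $z^{(1)}=t^3/6+x^3/4+o(t^3)$ for $p=2$.

Finally,
$$1-BM(z^{(j)})=(1-B)+B\bigl(1-M(z^{(j)})\bigr).$$
The last term is $o(t^m)$ unless $p<1$ and $j=1$. In that case it is positive, because $z^{(1)}<0$. Each corrector therefore multiplies the error by a factor comparable to $t^m$. $\square$

## 3. Semilocal Analysis

The semilocal theorem of [1] assumes that a majorizing sequence $a_\sigma^{(m)}$ is bounded. Put $d_\sigma=a^{(1)}_\sigma-a^{(0)}_\sigma$. Its definition [1, (24)] gives $d_{\sigma+1}\ge|\alpha|b_{\sigma+1}\ge d_\sigma$. Since $a^{(0)}_{\sigma+1}\ge a^{(1)}_\sigma$ and $d_0\ge\|y_0-x_0\|$, the sequence is unbounded unless $\Delta(x_0)=0$.

We use instead the following conditions of Kantorovich type [10], with $L,\eta>0$:

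- $(S_1)$ $\Delta'(x_0)$ is invertible and $\|\Delta'(x_0)^{-1}\Delta(x_0)\|\le\eta$.
- $(S_2)$ The ball $S\bigl(x_0,(\frac54+\frac\kappa2)\eta\bigr)$ lies in $\Phi$, and on it $\|\Delta'(x_0)^{-1}(\Delta'(x)-\Delta'(y))\|\le L\|x-y\|$.

**Theorem 5.** *Let $\alpha\neq0$ and $k\ge1$. Suppose that $(S_1)$ and $(S_2)$ hold with $L\eta\le5/16$. Then (2) is well defined and converges to a solution $\xi^*\in S(x_0,5\eta/4)$, and*
$$\|x_\sigma-\xi^*\|\le0.426\,\eta\,(0.91)^{(k+2)^{\sigma-1}-1},\qquad\sigma\ge1.$$
*The convergence assertion is false with $1/3$ in place of $5/16$, even if the radius in $(S_2)$ is multiplied by any fixed constant greater than one.*

**Proof.** After increasing $L$, translating and scaling, we may assume $x_0=0$, $L=1$ and $\eta=5/16$. Put $F=\Delta'(0)^{-1}\Delta$ and $a=1-\sqrt{3/8}<0.3877<5\eta/4$. Since $\eta+a^2/2=a$, the map $x-F(x)$ is a contraction of $S[0,a]$ into itself. Its fixed point $\xi^*$ solves (1) and satisfies $\|\xi^*+F(0)\|\le a^2/2$.

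We have $\|y_0\|\le|\alpha|\eta\le(\kappa+1)\eta/2$. So $(S_2)$ gives $\|A_0-I\|\le5/32$, and hence $\|A_0^{-1}-I\|\le5/27$ and $\|B_0-I\|\le10/27$. Therefore
$$\|z_0^{(1)}-\xi^*\|\le\tfrac5{27}\eta+\tfrac12a^2<d:=0.1331<0.426\,\eta.$$
If $\|z-\xi^*\|\le d$, the mean of $F'$ over the segment $[\xi^*,z]$ is within $a+d/2$ of $I$. By (6), each corrector multiplies the error by at most
$$\tfrac{37}{27}(1+a+d/2)-1<0.993.$$
Thus $\|x_1-\xi^*\|\le d$.

Condition $(C_L)$ holds at $\xi^*$ with $\gamma=F'(\xi^*)$, $\rho=\kappa\eta/2>\kappa d$, and both constants equal to $1/(1-a)$. Example 1 below gives $R_k>0.24(1-a)$, so $d/R_k<0.91$. Apply Theorem 2(i) starting from $x_1$.

For the negative assertion, give $\mathbb R^3$ the $\ell_1$ norm, take $x_0=0$ and $\eta=0.33$, and put
$$F(\zeta)=\Bigl(\zeta_1-\eta,\ \ \zeta_2-\tfrac12(\zeta_1+\zeta_2)^2,\ \ \zeta_3+(\zeta_1+\zeta_2)\zeta_3+\tfrac12\zeta_3|\zeta_3|\Bigr).$$
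The first two columns of $F'-I$ equal $(0,-\zeta_1-\zeta_2,\zeta_3)$, and the third is $(0,0,\zeta_1+\zeta_2+|\zeta_3|)$. Hence $F'$ is $1$-Lipschitz. Apply Lemma 1 with $\delta=0.01$ and
$$Q(\zeta,\zeta')=\bigl(0,0,-(\zeta_1+\zeta_3)(\zeta_1'+\zeta_3')\bigr).$$
The resulting operator has $L\eta=1.01\cdot0.33<1/3$.

Fix a sufficiently small $\alpha>0$. Then $A_0\zeta=\zeta-\frac\eta2(0,0,\zeta_1+\zeta_3)$ and $z_0^{(1)}=(\eta,0,\eta^2/(2-\eta))$. Every $z_0^{(j)}$ has first coordinate $\eta$, so it lies outside the modified ball. Let $p_j$ and $q_j$ be the values of $\zeta_1+\zeta_2$ and $|\zeta_3|$ at $z_0^{(j)}$. With $b=(2+\eta)/(2-\eta)>1.395$,
$$p_{j+1}=\eta+p_j^2/2,\qquad q_{j+1}=\bigl(b(1+p_j+q_j/2)-1\bigr)q_j.$$
For $j=1,2,3,4$, the pairs $(p_j,q_j)$ are bounded below by
$$(0.33,\,0.065),\quad(0.384,\,0.058),\quad(0.403,\,0.056),\quad(0.411,\,0.055).$$
Since $p_j$ increases, induction gives $q_{j+1}\ge1.006\,q_j$ for $j\ge4$. Take $\Phi$ to be any prescribed ball. For large $k$ the first step leaves $\Phi$. $\square$

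## 4. Numerical Illustrations

**Example 1.** Let $L_0=L=1$. At $t=0.24$ we have $n=3/19$, $\varepsilon_*=66/361$, $s_1/t=123/295$ and $b=2135/1121$. Hence $b(1+s_1/2)=1.9998\ldots<2$. At $t=0.241$ this quantity exceeds $2.008$. Evaluating (8) and (9) in the same way and scaling, we obtain for $L_0=L$
$$0.295<LR_1<0.296,\qquad0.274<LR_2<0.275,\qquad0.240<LR_\infty<0.241.$$

**Example 2.** We use the two local test problems of [1]. The Hammerstein equation has $L_0=12$ and $L=24$. The system in $\mathbb R^3$ has $L=e^{1/(e-1)}$, and for it we simply take $L_0=L$. The tables in [1] use only $h_0,h_1,h_2$, so they correspond to $k=1$ in (2).

**Table 1.** Radii reported in [1] and lower bounds from Section 2.

| Result | Parameters | Hammerstein equation | System in $\mathbb R^3$ |
|---|---|---|---|
| [1] | $\alpha=1/4$, $k=1$ | 0.00395 | 0.0470 |
| [1] | $\alpha=1/2$, $k=1$ | 0.00726 | 0.0846 |
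| [1] | $\alpha=2/3$, $k=1$ | 0.00935 | 0.1077 |
| [1] | $\alpha=1$, $k=1$ | 0.01353 | 0.1544 |
| Theorem 2 | all $\alpha\in(0,1]$, $k=1$ | 0.01625 | 0.164 |
| Theorem 2 | all $\alpha\in(0,1]$, all $k$ | 0.01375 | 0.134 |
| Theorem 3 | $\alpha=1$, all $k$ | 0.02041 | 0.273 |

## 5. Conclusions

The local theorem of [1] extends to every $\alpha\ne0$, and under Lipschitz conditions its radius need not shrink as $\alpha\to0$. In that setting, recursion (8) gives the exact worst-case error over $\alpha\in(0,1]$, and (9) gives the optimal common radii. In every class $\mathcal C_p$ with $p<2$, the member $\alpha=1$ has a strictly higher worst-case order than all the others.

Two questions remain open. We have not found the optimal radius for a single fixed $\alpha>0$; for $\alpha=1$ and $L_0=L$ it lies between $0.49/L$ and $2/(3L)$. The best semilocal constant for the whole family is known only to lie between $5/16$ and $1/3$.
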